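# IndepDetect-GFF: Free Field Identification without a Harmonicity Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer a question of Aru and Powell: can harmonicity be relaxed in the characterisation of the $d$-dimensional Gaussian free field by scaling and the domain Markov property? We allow the extension of the boundary data to be an arbitrary measurable function, and we assume no moments. Under a zero boundary condition, we prove that the field is Gaussian if and only if its value on one nonzero test function is independent of its values near the boundary. In that case it is, up to its mean, the free field of a homogeneous differential operator, and the extension solves the corresponding equation. A counterexample shows that the independence condition cannot be omitted. As a by-product, we remove the fourth moment assumption from the theorem of Aru and Powell.

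## 1 Introduction

The Gaussian free field (GFF) is a basic model of random surfaces in probability and mathematical physics. Its axiomatic characterisations rest on the domain Markov property: inside a subdomain, the field is an extension of its boundary data plus an independent copy of itself.

Berestycki, Powell and Ray characterised the planar GFF by this property and conformal invariance, first with four moments [4] and then with $1+\varepsilon$ moments [5]. Aru and Powell [2] treated every dimension $d\ge2$, using translations, scalings and four moments. Aru and Woessner [3] weakened the Markov property to a martingale-type condition.

However, these characterisations of the GFF all assume that the extension is harmonic, so the Laplacian is supplied in advance. After their Theorem 2, Aru and Powell note that relaxing this condition seems difficult and that "it would be very interesting to determine if this is possible".

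This paper reads the Markov property as a regression with additive independent noise and an unknown regression function. The guiding idea comes from Ding and Zhang [8]. In the bivariate linear non-Gaussian causal model [15], they use the Skitovich–Darmois theorem [7] to replace a check of Gaussianity by one check of independence. We use this idea at the level of laws, not of finite samples.

The main contribution is that one independence statement is equivalent to Gaussianity in this setting, and that it forces the extension to solve a linear differential equation (Theorem 4.7). Without it, there are non-Gaussian solutions with all moments, rotation invariance and a continuous extension (Theorem 6.1).

Three ingredients have classical origins. Lemma 4.2 is the usual argument for operator self-decomposable laws [14, 16]. The link between Gaussian Markov fields and local inner products in Lemma 4.6 goes back to Pitt [13] and Künsch [12]. The counterexample is a random balls model of the kind studied in [6].

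## 2 Notation

Fix $d\ge2$ and an exponent $\gamma\in(1,d]$. The GFF has $\gamma=1+d/2$. Let $\mathbb B$ be the open unit ball, $\mathcal D(O)=C_c^\infty(O)$ and $\mathcal D=\mathcal D(\mathbb R^d)$. A *field* is a random real tempered distribution on $\mathbb R^d$. For $a\in\mathbb R^d$ and $r>0$, put
$$(S_{a,r}u,f)=r^\gamma\,(u,f(a+r\,\cdot)).$$
Then $S_{a,r}S_{b,s}=S_{a+rb,rs}$ and $\operatorname{supp}S_{a,r}u=a+r\operatorname{supp}u$.

An *inner ball* is a ball $U=a+r\mathbb B$ with $\overline U\subset\mathbb B$, and we write $S_U=S_{a,r}$. A *collar* of $U$ is a set $A=U'\setminus\overline U$, where $U'$ is a larger concentric inner ball.

**Definition 2.1 (Additive-noise field).** A field $h$ supported in $\overline{\mathbb B}$ is an *additive-noise field* if, for every inner ball $U$,
$$h=h_U+\varphi_U,$$
where $h_U$ and $\varphi_U$ are independent fields and $h_U$ has the law of $S_Uh$. We consider three further properties.

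- **(B) Boundary-determined extension.** For every $U$ and every collar $A=U'\setminus\overline U$, the restriction $\varphi_U|_{U'}$ is a.s. a measurable function of $h|_A$.
- **(H) Harmonic extension.** Every $\varphi_U$ is a.s. harmonic in $U$.
- **(Z) Zero boundary condition.** We have $(h,f_j)\to0$ in probability whenever the $f_j\in\mathcal D(\mathbb B)$ are nonnegative and radial, have bounded integrals, and have supports that eventually avoid each compact subset of $\mathbb B$.

Note that $\varphi_U=h$ outside $\overline U$. The GFF has all three properties.

**Definition 2.2 (Free field of an operator).** Let $P\ge0$ be a nonzero homogeneous polynomial and $L=P(-i\nabla)$. A centred Gaussian field is the *free field* $\Gamma_P$ if
$$\operatorname{Var}(\Gamma_P,f)=\sup\Big\{\Big(\int fg\Big)^2:\ g\in\mathcal D(\mathbb B),\ \int g\,Lg\le1\Big\}.$$
The choice $P=|\xi|^2$ gives the zero boundary GFF.

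Let $Q$ be a continuous positive semidefinite form on Schwartz space. Its Cameron–Martin space $\mathcal H(Q)$ is the Hilbert space of distributions $u$ satisfying $|(u,f)|\le C\,Q(f,f)^{1/2}$ for all $f$, normed by the best $C$. One has $Q(f,f)=\sup_{\|u\|\le1}(u,f)^2$. By [1], $\mathcal H(Q_1+Q_2)=\mathcal H(Q_1)+\mathcal H(Q_2)$. If the two summands meet only in $0$, they are orthogonal and isometrically embedded.

## 3 Problem Formulation

Let $\gamma=1+d/2$. Aru and Powell [2, Theorem 2] prove that a centred field supported in $\overline{\mathbb B}$ is a multiple of the GFF under three conditions:

1. The decomposition of Definition 2.1 holds with (H) for all balls $U\subseteq\mathbb B$.
2. Fourth moments are finite and the covariance is continuous.
3. Condition (Z) holds in $L^2$, with radial symmetry of $f_j$ relaxed to a uniform bound on $f_j(x)/f_j(y)$ for $|x|=|y|$.

The problem is what remains when (H) is replaced by (B), which prescribes no form for the extension. We compare three hypotheses.

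**Independence, $H_{IT}$.** There are a nonzero $f\in\mathcal D(\mathbb B)$ and a radius $R<1$ such that $(h,f)$ is independent of $(h,g)$ for each $g\in\mathcal D(\{|x|>R\})$.

**Gaussianity, $H_{GT}$.** The field $h$ is Gaussian.

**Linearity, $H_{LT}$.** All variances are finite. For every $U$, every collar $A=U'\setminus\overline U$ and every $f\in\mathcal D(U')$, the variable $(\varphi_U,f)$ is an $L^2$ limit of variables $c+(h,g)$ with $c\in\mathbb R$ and $g\in\mathcal D(A)$.

Since $h_U$ is independent of the field outside $\overline U$,
$$(\varphi_U,f)\text{ is constant for one }U\text{ and one nonzero }f\in\mathcal D(\mathbb B)\quad\Longrightarrow\quad H_{IT}.\tag{1}$$
Harmonicity imposes such an identity for every $U$ and every $f\in\Delta\mathcal D(U)$. The question is whether a single identity, or just the independence it implies, is enough.

## 4 Equivalence of Gaussianity and Independence in Additive-Noise Fields

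Call a field $X$ *infinitely divisible* if every vector $((X,f_1),\dots,(X,f_k))$ is infinitely divisible. By Minlos' theorem, the law of $X$ on $\mathcal S'$ is then infinitely divisible too.

The Lévy–Khintchine theorem for distributions [9, 10] associates with $X$ a unique continuous positive semidefinite form $Q$ and a unique $\sigma$-finite measure $\nu$ on $\mathcal S'\setminus\{0\}$. Each vector above has Gaussian covariance $(Q(f_i,f_j))$. Its Lévy measure is the image of $\nu$ under $u\mapsto((u,f_i))_i$, with the origin removed.

The characteristics $(Q,\nu)$ add under independent sums, and $X$ is Gaussian exactly when $\nu=0$. If $(X,f)$ is constant, then $Q(f,f)=0$ and $(u,f)=0$ for $\nu$-a.e. $u$. We begin with a standard fact.

**Lemma 4.1 (Skitovich–Darmois, infinitely divisible form).** *If $X$ is infinitely divisible and $(X,f)$ is independent of $(X,g)$, then $(u,f)(u,g)=0$ for $\nu$-a.e. $u$.*

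*Proof.* A product of two infinitely divisible laws has a Lévy measure carried by the coordinate axes. The Lévy measure is unique. ∎

Thus a non-Gaussian source cannot enter two independent linear forms. The next two lemmas produce these sources and locate them.

**Lemma 4.2.** *If $h$ is an additive-noise field, then $h$ and every $\varphi_U$ are infinitely divisible. Their Lévy measures $\nu$ and $\nu^U$ satisfy*
$$\nu=(S_U)_*\nu+\nu^U.\tag{2}$$

*Proof.* Let $U=a+r\mathbb B$ and $z=a/(1-r)\in\mathbb B$. For $0<s<1$, the ball $U_s=(1-s)z+s\mathbb B$ is inner, and $U_r=U$. Put $f_s=s^\gamma f((1-s)z+s\,\cdot)$, so that $(f_s)_t=f_{st}$. The characteristic functionals $\Phi$ of $h$ and $\Phi_s$ of $\varphi_{U_s}$ satisfy
$$\Phi(f)=\Phi(f_s)\,\Phi_s(f).$$
The function $s\mapsto\Phi(f_s)$ is continuous. It tends to $1$ as $s\to0$, because $h$ has compact support and $f_s\to0$ locally with all derivatives.

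Suppose that $\Phi(f)=0$. Replacing $f$ by $f_s$ at the smallest zero, we may assume $\Phi(f_s)\ne0$ for $s<1$. Then $\Phi_s(f)=0$ for $s<1$. For all small $|\lambda|$, however,
$$\Phi_s(\lambda f)=\Phi(\lambda f)/\Phi(\lambda f_s)\to1\qquad(s\to1).$$
Hence $(\varphi_{U_s},f)\to0$ in probability, a contradiction. So $\Phi$ has no zeros.

For $s=r^{1/N}$ we now have
$$\Phi_r(f)=\prod_{j=0}^{N-1}\frac{\Phi(f_{s^j})}{\Phi(f_{s^{j+1}})}=\prod_{j=0}^{N-1}\Phi_s(f_{s^j}).$$
On a finite-dimensional space of test functions, each factor is a characteristic function. As $N\to\infty$, the factors tend to $1$ uniformly in $j$ and locally uniformly in $f$. Limits of row sums of null arrays are infinitely divisible [14, Theorem 9.3], so $\varphi_U$ is infinitely divisible.

Since $\Phi_s\to\Phi$ as $s\to0$, the same holds for $h$. Additivity of the characteristics gives (2). ∎

**Lemma 4.3.** *Assume (B). Let $(Q^U,\nu^U)$ be the characteristics of $\varphi_U$, and let $A=U'\setminus\overline U$ be a collar. Then*
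$$u|_A=0\quad\Longrightarrow\quad u|_{U'}=0\tag{3}$$
*for every $u\in\mathcal H(Q^U)$ and for $\nu^U$-a.e. $u$.*

*Proof.* If (3) fails for a unit vector $u\in\mathcal H(Q^U)$, let $Y=Zu$ with $Z$ standard normal. If it fails on a set of positive $\nu^U$-measure, restrict $\nu^U$ to a subset of finite positive measure and let $Y$ be the corresponding compound Poisson field. In both cases $Y|_A=0$ and $Y|_{U'}$ is not deterministic.

Subtracting the characteristics of $Y$ leaves a positive semidefinite form and a positive measure. By Minlos' theorem, $\varphi_U$ has the law of $X+Y$ for some field $X$ independent of $Y$.

By (B), $\varphi_U|_{U'}=F(\varphi_U|_A)$ for a measurable $F$. Therefore $Y|_{U'}=F(X|_A)-X|_{U'}$ a.s. This is a function of $X$ that is independent of $X$, so it is deterministic, a contradiction. ∎

**Theorem 4.4.** *Let $h$ be an additive-noise field satisfying (Z) and either (B) or (H). If $H_{IT}$ holds, then $h$ is Gaussian.*

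*Proof.* The measure $\nu$ is carried by distributions supported in $\overline{\mathbb B}$. We show that $\nu=0$.

**Step 1: Invariance.** The measure $\nu^U$ gives no mass to distributions with compact support in $U$. Under (B), this follows from Lemma 4.3. Under (H), $\nu^U$-a.e. $u$ is harmonic in $U$, and a compactly supported harmonic function vanishes.

Let $\mathcal K$ be the set of nonzero distributions with compact support in $\mathbb B$. By (2), $\nu(S_U\mathcal E)=\nu(\mathcal E)$ for every measurable $\mathcal E\subset\mathcal K$.

Now let $S=S_{a,r}$ be arbitrary. For small $\varepsilon$, both $S_{0,\varepsilon}$ and $S_{0,\varepsilon}S$ have the form $S_U$. Hence
$$\nu(S\mathcal E)=\nu(S_{0,\varepsilon}S\mathcal E)=\nu(\mathcal E)\qquad\text{whenever }\mathcal E\subset\mathcal K\text{ and }S\mathcal E\subset\mathcal K.\tag{4}$$

**Step 2: Independence excludes sources with more than one support point.** Take $f$ and $R$ from $H_{IT}$. Apply Lemma 4.1 to a countable dense set of functions $g\in\mathcal D(\{|x|>R\})$. It shows that
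$$\mathcal N=\{u\in\mathcal K:\ (u,f)\ne0,\ \operatorname{supp}u\not\subset R\overline{\mathbb B}\}$$
is $\nu$-null.

Let $u\in\mathcal K$ have a support $K$ with at least two points. We claim that $S_{a,r}u\in\mathcal N$ for some $(a,r)$.

Support functions of compact sets are differentiable almost everywhere. We can therefore choose a direction $e$ such that $x\mapsto e\cdot x$ has a unique maximiser $x_0$ on $\operatorname{supp}f$ and a unique minimiser $y_0$ on $K$. The function
$$M(r)=\max_{y\in K}|x_0+r(y-y_0)|$$
is continuous, starts at $|x_0|<1$, and tends to infinity. Choose $r>0$ with $R<M(r)<1$.

The function $F(a)=(u,f(a+r\,\cdot))$ is the convolution of $f$ with a distribution whose support is $-rK$. By the Titchmarsh–Lions theorem [11, Theorem 4.3.3], convex hulls of compact supports add under convolution:
$$\operatorname{conv}\operatorname{supp}F=\operatorname{conv}\operatorname{supp}f-r\operatorname{conv}K.$$
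The unique maximiser of $e\cdot x$ on this set is $x_0-ry_0$, so that point lies in $\operatorname{supp}F$. Thus there are points $a$ arbitrarily close to it with $F(a)\ne0$. For close enough $a$, we also have $R<\max_{y\in K}|a+ry|<1$. This proves the claim.

The conditions on $(a,r)$ are open, so the parameters may be taken rational. By (4), each set $\mathcal K\cap S_{a,r}^{-1}\mathcal N$ is null. Hence $\nu$-a.e. $u\in\mathcal K$ is supported at one point. Finally, $(S_U)_*\nu\le\nu$, and $(S_U)_*\nu$ is carried by $\mathcal K$. So $\nu$-a.e. $u$ is supported at one point.

**Step 3: The boundary condition excludes point sources.** Suppose that $\nu\ne0$. Then, for some $k\ge0$, it gives positive mass to the set $\mathcal A$ of distributions
$$(u,g)=\sum_{|\beta|\le k}c_\beta(u)\,\partial^\beta g(x_u),\qquad |x_u|\le1,$$
of exact order $k$.

For $|a|<1-\delta$, (2) bounds the image of $\nu|_{\mathcal A}$ under $S_{a,\delta}$ by the restriction of $\nu$ to $\{u\in\mathcal A:|x_u-a|\le\delta\}$. Integrating over $a$ gives, for every test function $g$,
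$$\int_{\mathcal A}\int_{|a|<1-\delta}1\wedge(S_{a,\delta}u,g)^2\,da\,\nu(du)\le|\mathbb B|\,\delta^d\int1\wedge(u,g)^2\,\nu(du).\tag{5}$$

Put $t=\delta^{(\gamma+k)/(1+k)}$. Since $1<\gamma\le d$, we have $t/\delta\to0$ as $\delta\to0$, and $t\ge\delta^d$. Fix a nonzero $\theta\ge0$ in $C_c^\infty(0,1)$, and set
$$g_\delta(y)=t^{-1}\theta\big((|y|-1+3\delta)/t\big).$$
These functions are admissible in (Z).

In (5), the point $y=a+\delta x_u$ ranges over a set containing $\{|y|<1-2\delta\}$, and hence containing $\operatorname{supp}g_\delta$. At $y=(1-3\delta+ts)e$, with $|e|=1$ and $0<s<1$,
$$(S_{a,\delta}u,g_\delta)=\sum_{|\beta|\le k}c_\beta\,(t/\delta)^{k-|\beta|}\big(\theta^{(|\beta|)}(s)e^\beta+O(t)\big)\longrightarrow\theta^{(k)}(s)\sum_{|\beta|=k}c_\beta e^\beta.$$
For each $u\in\mathcal A$, the limit is nonzero on a set of $(s,e)$ of positive measure. By Fatou's lemma, the left side of (5) with $g=g_\delta$ is at least $ct$ for some $c>0$ and all small $\delta$. Since $t\ge\delta^d$,
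$$\liminf_{\delta\to0}\int1\wedge(u,g_\delta)^2\,\nu(du)>0.\tag{6}$$

On the other hand, (Z) gives
$$\int\big(1-\cos(\lambda(u,g_\delta))\big)\,\nu(du)\le-\log|\Phi(\lambda g_\delta)|\to0$$
uniformly for $\lambda\in[0,1]$. Averaging over $\lambda$ and using $1-\frac{\sin x}{x}\ge c(1\wedge x^2)$ contradicts (6). ∎

**Corollary 4.5.** *Let $\gamma=1+d/2$. Suppose that a field $h$ supported in $\overline{\mathbb B}$ satisfies condition 1 of Section 3, and condition 3 with convergence in probability only. Then $h$ is Gaussian and $h-\mathbb Eh$ is a multiple of the GFF.*

*Proof.* By (1) and Theorem 4.4, $h$ is Gaussian. Its centred version then satisfies all three conditions of Section 3, and [2, Theorem 2] applies. ∎

When harmonicity is not assumed, the operator still has to be found. This is a question about quadratic forms.

**Lemma 4.6.** *Let $Q\ne0$ be the covariance of an additive-noise field with finite variances, and let $Q^U$ be the covariance of $\varphi_U$. Suppose that (3) holds on $\mathcal H(Q^U)$ for every $U$ and every collar.*

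*Then $2\gamma-d=2n$ for an integer $n\ge0$, and $Q$ is the covariance of $\Gamma_P$ for some $P$ of degree $2n$. Moreover, $Q^U(Lg,Lg)=0$ for all $g\in\mathcal D(U)$.*

*Proof.* The covariances are continuous by the closed graph theorem. Write $\mathcal H=\mathcal H(Q)$ and $\mathcal H^U=\mathcal H(Q^U)$. The Cameron–Martin space of the covariance of $h_U$ is $S_U\mathcal H$, with the transported norm.

**Step 1: Locality and invariance.** By (3), no nonzero element of $\mathcal H^U$ is supported in $\overline U$. Thus $\mathcal H=S_U\mathcal H\oplus\mathcal H^U$ orthogonally, and $S_U:\mathcal H\to\mathcal H$ is an isometry.

If $u\in\mathcal H$ vanishes on a collar $A$, its $\mathcal H^U$ component vanishes on $A$, and hence on $U'$. This gives the following property.

> **(L)** If $u\in\mathcal H$ vanishes on a collar of $U$, then its inner part lies in $S_U\mathcal H$ and is orthogonal to its outer part.

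In particular, $S_U\mathcal H$ consists of all elements of $\mathcal H$ supported in $\overline U$.

Let $\mathcal H_\infty$ be the space of $u$ such that $S_{0,\varepsilon}u\in\mathcal H$ for small $\varepsilon$. Set $\|u\|=\|S_{0,\varepsilon}u\|_{\mathcal H}$, which does not depend on $\varepsilon$. Every $S_{a,r}$ acts isometrically on $\mathcal H_\infty$. The elements supported in $\overline{\mathbb B}$ form exactly $\mathcal H$, so those supported in any fixed closed ball form a Hilbert space. By scaling, the orthogonal splitting in (L) holds in $\mathcal H_\infty$ for every spherical shell.

The map $(a,r)\mapsto S_{a,r}u$ has constant norm and is continuous in the sense of distributions. It is therefore weakly continuous, and hence norm continuous. It follows that $u*g=\int g(a)S_{a,1}u\,da$ belongs to $\mathcal H_\infty$ for $g\in\mathcal D$. Shrinking and mollifying shows that $\mathcal H\cap\mathcal D(\mathbb B)$ is dense in $\mathcal H$.

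**Step 2: A Fourier formula for the norm.** For $u\in\mathcal H_\infty\cap\mathcal D$, the function $a\mapsto\langle S_{a,1}u,u\rangle$ is continuous and positive definite. It has compact support, by (L) applied to $u+S_{a,1}u$. Its Fourier transform $N_u$ is therefore entire, and is nonnegative and integrable on $\mathbb R^d$.

We have $N_{u*g}=|\hat g|^2N_u$. Since $u*v=v*u$, the a.e. defined ratio $P=N_u/|\hat u|^2$ is the same for every nonzero $u\in\mathcal H_\infty\cap\mathcal D$. It is positive a.e., and
$$\|u\|^2=(2\pi)^{-d}\int P\,|\hat u|^2.\tag{7}$$
Applying $S_{0,r}$ replaces $\hat u(\xi)$ by $r^\gamma\hat u(r\xi)$ and $N_u(\xi)$ by $r^dN_u(r\xi)$. So $P$ is homogeneous of degree $2\gamma-d$.

**Step 3: Every test function lies in $\mathcal H_\infty$.** Fix a nonzero $u\in\mathcal H_\infty\cap\mathcal D$. Let $k$ be the lowest order of a nonzero moment of $u$, and put
$$D=\sum_{|\beta|=k}\frac{(-1)^k}{\beta!}\Big(\int x^\beta u\Big)\partial^\beta,\qquad u_r=r^{-d-k}u(\cdot/r).$$
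By Taylor's formula, $u_r*g\to Dg$ in $\mathcal D$ as $r\to0$, for every $g\in\mathcal D$. The symbol of $D$ is $\hat D(\xi)=\lim_{r\to0}r^{-k}\hat u(r\xi)$. Homogeneity gives
$$P(\xi)|\hat D(\xi)|^2=\lim_{r\to0}r^{d-2\gamma-2k}N_u(r\xi).$$
The left side is finite and nonzero a.e. It must therefore be the lowest Taylor term of $N_u$, which is a polynomial.

The functions $D(u_r*g)=u_r*Dg$ belong to $\mathcal H_\infty$ and have uniformly bounded supports. Since $P|\hat D|^2$ is a polynomial, (7) shows that they are Cauchy as $r\to0$. Hence $D^2g\in\mathcal H_\infty$ for every $g\in\mathcal D$.

By the Malgrange–Ehrenpreis theorem [11, Theorem 7.3.10], $D^2$ has a fundamental solution $E$, which we may take real. Given $f\in\mathcal D$, choose $\chi\in\mathcal D$ equal to $1$ on a large open ball containing $\operatorname{supp}f$. Then $D^2(\chi\cdot(E*f))$ lies in $\mathcal H_\infty$ and equals $f$ on that ball. By (L), $f\in\mathcal H_\infty$.

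**Step 4: Identification.** We can now choose $u$ with $\hat u(0)\ne0$. Then $P=N_u/|\hat u|^2$ is analytic at the origin. Being homogeneous and nonnegative, it is a polynomial of even degree $2n=2\gamma-d$.

By (7), $\|g\|^2=\int g\,Lg$ on the dense subspace $\mathcal D(\mathbb B)$ of $\mathcal H$. Thus $Q$ is the covariance in Definition 2.2.

Finally, let $g\in\mathcal D(U)\subset S_U\mathcal H$. Every $v\in\mathcal H^U$ satisfies $(v,Lg)=\langle v,g\rangle=0$, so $Q^U(Lg,Lg)=0$. ∎

**Theorem 4.7.** *Let $h$ be a non-deterministic additive-noise field satisfying (B) and (Z). Then*
$$H_{IT}\iff H_{GT}\iff H_{LT}.$$
*These hypotheses hold if and only if $\gamma=d/2+n$ for an integer $n\ge1$ and $h$ is a deterministic distribution plus a free field $\Gamma_P$ with $\deg P=2n$. In that case*
$$L(\varphi_U-\mathbb E\varphi_U)=0\quad\text{in every inner ball }U.$$
*If also $\gamma=1+d/2$ and the law of $h$ is rotation invariant, then $h-\mathbb Eh$ is a multiple of the GFF and its extensions are harmonic.*

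*Proof.* **Sufficiency of independence.** Theorem 4.4 gives $H_{IT}\Rightarrow H_{GT}$.

**Necessity of independence.** When variances are finite, the Cameron–Martin space of the covariance of $\varphi_U$ consists of the maps
$$f\mapsto\operatorname{Cov}((\varphi_U,f),Y),\qquad Y\in L^2.$$
Recall that $\varphi_U=h$ on a collar. Taking orthogonal complements in $L^2$ shows that $H_{LT}$ is equivalent to (3) on these spaces.

Under $H_{GT}$, (2) gives $\nu^U=0$. The form in Lemma 4.3 is then the covariance of $\varphi_U$, so that lemma yields $H_{LT}$.

Under $H_{LT}$, Lemma 4.6 shows that $(\varphi_U,Lg)$ is constant for every $g\in\mathcal D(U)$. Since $Lg\ne0$ when $g\ne0$, (1) yields $H_{IT}$.

**Identification.** Under the three hypotheses, $h$ is Gaussian, and Lemma 4.6 gives its covariance and the equation for $\varphi_U$. The case $n=0$ is white noise, which violates (Z). Conversely, a shifted free field satisfies $H_{GT}$.

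If $\gamma=1+d/2$, then $P$ is a quadratic form. Rotation invariance makes it a multiple of $|\xi|^2$. ∎

Theorem 4.7 derives the moments, the linearity of the extension and its differential equation from one independence statement. Rotation invariance serves only to select the Laplacian among the constant-coefficient operators of order two. For $d=2,3$, the bound $\gamma\le d$ forces $n=1$, so the scaling exponent is derived as well.

## 5 Identification Rule

Theorem 4.7 gives the following rule, which applies to laws rather than samples.

> **Input:** the law of a non-deterministic additive-noise field satisfying (B) and (Z).
>
> **If** $H_{IT}$ holds, the field is $\Gamma_P$ up to its mean.
>
> **Otherwise**, the field is non-Gaussian. By (1), no variable $(\varphi_U,f)$ with $0\ne f\in\mathcal D(\mathbb B)$ is constant.

Table 1 compares the assumptions.

**Table 1: Comparison of characterisations**

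| Result | Dimension | Covariant under | Extension | Moments |
|---|---|---|---|---|
| [4] | $2$ | conformal maps | harmonic | $4$ |
| [5] | $2$ | conformal maps | harmonic | $1+\varepsilon$ |
| [2] | $\ge2$ | translations, scalings | harmonic | $4$ |
| Corollary 4.5 | $\ge2$ | translations, scalings | harmonic | none |
| Theorem 4.7 | $\ge2$ | translations, scalings | measurable, with $H_{IT}$ | none |

*Note:* Every row assumes a zero boundary condition. The last row identifies $\Gamma_P$.

Neither (Z) nor the bound $\gamma\le d$ can be removed. For $\gamma>d/2$, put $\alpha=d/\gamma$ and consider stable white noise with characteristic functional $\exp(-\int_{\mathbb B}|f|^\alpha)$. It is a non-Gaussian additive-noise field satisfying (B), (H) and $H_{IT}$. If $\gamma>d$, then $\alpha<1$, and Hölder's inequality shows that it also satisfies (Z).

## 6 Counterexample

It remains to show that $H_{IT}$ does not follow from the other assumptions.

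**Theorem 6.1.** *Let $d\ge2$ and $\gamma=1+d/2$. There is a centred, rotation invariant, non-Gaussian field with all moments finite that satisfies conditions 1–3 of Section 3, except for (H). It satisfies (B), and each $\varphi_U$ is a.s. a continuous function in $U$.*

### 6.1 Setup

Let $\psi(y)=(1-|y|^2)_+^{1/4}$ and
$$b_{x,r}=S_{x,r}\psi=r^{1-d/2}\psi((\cdot-x)/r).$$
Take a Poisson process of balls $B(x,r)\subset\mathbb B$ with intensity $d\mu=r^{-d-1}dx\,dr$. Give the balls independent uniform signs $\epsilon=\pm1$, and set
$$h=\sum\epsilon\,b_{x,r}.$$
In the Sobolev space $H^{-d}$ we have $\|b_{x,r}\|^2\le Cr^{d+2}$, which is $\mu$-integrable. The partial sums over $r>2^{-j}$ therefore form an $L^2$-bounded martingale and converge a.s. in $H^{-d}$. Sums over subfamilies of balls are defined in the same way.

The field is centred and rotation invariant. For fixed $f$, the jumps of $(h,f)$ are bounded, so all moments are finite. For nonzero $f\ge0$ in $\mathcal D(\mathbb B)$, the fourth cumulant $\int(b_{x,r},f)^4d\mu$ is positive. Hence $h$ is not Gaussian.

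Plancherel's identity gives
$$\int(b_{x,r},f)^2d\mu\le C\int|\hat f(\xi)|^2\int_0^1|\hat\psi(r\xi)|^2\,r\,dr\,d\xi\le C\|f\|_{H^{-1}}^2.\tag{8}$$
The last step uses that $\hat\psi$ is bounded, radial and square integrable, and that $d\ge2$. In particular, the covariance is continuous.

Let $h_U$ be the sum over the balls contained in $U$, and let $\varphi_U$ be the rest. These fields are independent. Translation and scale invariance of $r^{-d-1}dx\,dr$ give $h_U$ the law of $S_Uh$. Only finitely many balls of $\varphi_U$ meet a given compact subset of $U$, so $\varphi_U$ is continuous in $U$.

For the boundary condition, let $\sigma$ be the uniform probability measure on the centred sphere of radius $1-\varepsilon\ge1/2$. Then $0\le(b_{x,r},\sigma)\le Cr^{d/2}$. For fixed $r$, the centres of balls that lie in $\mathbb B$ and meet this sphere fill a volume at most $C\min(r,\varepsilon)$. Hence
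$$\int(b_{x,r},\sigma)^2d\mu\le C\int_0^1\min(r,\varepsilon)\,\frac{dr}r= C\varepsilon\Big(1+\log\frac1\varepsilon\Big)\to0.$$
Minkowski's inequality gives (Z) in $L^2$. The functions in condition 3 are bounded by a constant times their radial averages. Since $b_{x,r}\ge0$, condition 3 follows.

### 6.2 Recovery of the Spheres

**Lemma 6.2.** *Fix a collar $A$. On an event of probability one, $h|_A$ determines all Poisson balls whose boundary spheres meet $A$, together with their signs.*

*Proof.* Fix $0\le\eta\in\mathcal D(A)$, a number $\rho_0>0$, and a nonzero $\theta\ge0$ in $C_c^\infty(0,1)$. Constants may depend on these choices. For $|z|\le1$, $\rho\in[\rho_0,1]$ and $t<\rho_0/2$, put
$$F_{z,\rho,t}(y)=t^{-5/4}\,\eta(y)\,\theta'\big((\rho-|y-z|)/t\big).$$

**One ball.** For a unit vector $e$, let $w_e(s)=s^{d-1}(\eta b_{x,r})(z+se)$. Polar coordinates and $\int\theta'=0$ give
$$(b_{x,r},F_{z,\rho,t})=\int_{|e|=1}\int_0^1\theta'(s)\,\frac{w_e(\rho-ts)-w_e(\rho)}{t^{1/4}}\,ds\,de.$$
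By Hölder continuity of $\psi$, the quotient is bounded by $Cr^{3/4-d/2}$. It vanishes outside a set of directions of measure $Cr^{d-1}$. Thus
$$|(b_{x,r},F_{z,\rho,t})|\le Cr^{d/2-1/4}.\tag{9}$$
The function $b_{x,r}$ is smooth away from its sphere, and distinct spheres meet in a set of surface measure zero. Dominated convergence therefore gives
$$\lim_{t\to0}(b_{x,r},F_{z,\rho,t})=\mathbf 1_{\{(x,r)=(z,\rho)\}}\;c(\rho)\int_{\partial B(z,\rho)}\eta,\tag{10}$$
where $c(\rho)=\rho^{1-d/2}(2/\rho)^{1/4}\int_0^1\theta'(s)s^{1/4}ds$. Integration by parts shows that $c(\rho)\ne0$.

**The small balls.** Put $G(y)=\theta((\rho-|y-z|)/t)$ and $V(y)=\eta(y)(y-z)/|y-z|$. Then
$$F_{z,\rho,t}=t^{-1/4}\big(G\operatorname{div}V-\operatorname{div}(GV)\big),\qquad\|G\|_{L^2}^2\le Ct.$$
Both $V$ and $\operatorname{div}V$ are bounded on $\operatorname{supp}G$, so $\|F_{z,\rho,t}\|_{H^{-1}}^2\le Ct^{1/2}$.

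Let $h'$ be the sum over balls of radius at most $r_0<\rho_0$, and let $Y=(h',F_{z,\rho,t})$. By (8), its variance is at most $Ct^{1/2}$. By (9), its jumps are bounded by $J=Cr_0^{d/2-1/4}$. Since $\cosh x-1\le x^2e^{|x|}$,
$$\log\mathbb E e^{\pm\lambda Y}\le Ct^{1/2}\lambda^2e^{\lambda J}.$$
For $\lambda=(4J)^{-1}\log(1/t)$, the right side stays bounded as $t\to0$. Hence, for every $\delta>0$,
$$\mathbb P(|Y|>\delta)\le C_J\,t^{\delta/(4J)}.$$

Take a net of mesh $t^{d+4}$ in the parameters $(z,\rho)$. It has $O(t^{-(d+1)(d+4)})$ points. Given $\delta$, choose $r_0$ so small that $\delta/(4J)>(d+1)(d+4)$. By the Borel–Cantelli lemma, a.s. $|Y|\le\delta$ on the whole net for all small dyadic $t$.

The map $(z,\rho)\mapsto F_{z,\rho,t}\in H^d$ has Lipschitz constant $O(t^{-d-3})$, and $h'\in H^{-d}$ a.s. Consequently,
$$\limsup_{j\to\infty}\ \sup_{z,\rho}|(h',F_{z,\rho,2^{-j}})|\le\delta\quad\text{a.s.}$$

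**All balls.** Apply (10) to the finitely many balls of radius greater than $r_0$, and let $\delta\to0$ along a sequence. Almost surely, simultaneously for all $(z,\rho)$,
$$\lim_{j\to\infty}(h,F_{z,\rho,2^{-j}})=\begin{cases}\epsilon\,c(\rho)\displaystyle\int_{\partial B(z,\rho)}\eta&\text{if }B(z,\rho)\text{ is a Poisson ball with sign }\epsilon,\\[4pt]0&\text{otherwise.}\end{cases}$$
The left side depends only on $h|_A$. To finish, use a sequence $\rho_0\to0$ and countably many $\eta$ whose positivity sets cover $A$. ∎

### 6.3 Results

*Proof of Theorem 6.1.* Only (B) remains to be checked. Fix $A=U'\setminus\overline U$. A ball that contributes to $\varphi_U|_{U'}$ meets both $U'$ and the complement of $\overline U$. Being connected, it meets $A$.

The collar is connected because $d\ge2$. So either the boundary sphere of this ball meets $A$, or the ball contains $A$ and hence, by convexity, $U'$. Let $X_1$ and $X_2$ be the sums over balls of these two kinds. Then
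$$\varphi_U=X_1+X_2\ \text{ on }U',\qquad h=X_1+X_2\ \text{ on }A.$$

By Lemma 6.2, $h|_A$ determines $X_1$, and therefore $X_2|_A$. The sum $X_2$ is finite and real analytic on $U'$. Its restriction to $A$ thus determines it on $U'$.

Now take two copies of the Poisson process that are conditionally independent given $h|_A$. By the preceding argument, they give the same $\varphi_U|_{U'}$ a.s. The conditional law of $\varphi_U|_{U'}$ given $h|_A$ is therefore a point mass, which is (B). ∎

## 7 Conclusion

Harmonicity cannot simply be deleted from the Aru–Powell characterisation, but it can be replaced by one independence statement. For boundary-determined extensions and zero boundary values, this statement is necessary and sufficient for Gaussianity in every dimension $d\ge2$, with no moment assumption. It identifies the field as the free field of a differential operator, and as the GFF in the rotation invariant case with exponent $1+d/2$. The extensions in our counterexample are continuous but not smooth. We have not decided whether smoothness of the extension alone would force Gaussianity.

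## References

1. N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.
2. J. Aru and E. Powell. A characterisation of the continuum Gaussian free field in $d\ge2$ dimensions. arXiv:2103.07273.
3. J. Aru and G. Woessner. A martingale-type characterisation of the Gaussian free field and fractional Gaussian free fields. arXiv:2407.16261.
4. N. Berestycki, E. Powell and G. Ray. A characterisation of the Gaussian free field. *Probab. Theory Related Fields* 176, 2020.
5. N. Berestycki, E. Powell and G. Ray. $(1+\varepsilon)$ moments suffice to characterise the GFF. *Electron. J. Probab.* 26, 2021.
6. H. Biermé, A. Estrade and I. Kaj. Self-similar random fields and rescaled random balls models. *J. Theoret. Probab.* 23, 2010.
7. G. Darmois. Analyse générale des liaisons stochastiques. *Rev. Inst. Internat. Statist.* 21, 1953.
8. Z. Ding and X.-P. Zhang. GaussDetect-LiNGAM: Causal direction identification without Gaussianity test. arXiv:2512.03428.
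9. X. Fernique. Lois indéfiniment divisibles sur l'espace des distributions. *Invent. Math.* 3, 1967.
10. C. A. Fonseca-Mora. Lévy processes and infinitely divisible measures in the dual of a nuclear space. *J. Theoret. Probab.* 33, 2020.
11. L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 2nd edition, 1990.
12. H. Künsch. Gaussian Markov random fields. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 26, 1979.
13. L. D. Pitt. A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Rational Mech. Anal.* 43, 1971.
14. K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.
15. S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7, 2006.
16. K. Urbanik. Lévy's probability measures on Euclidean spaces. *Studia Math.* 44, 1972.
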